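# Sharp Variance Rates and Finite-Time Bounds for Multilevel Markovian Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Markovian stochastic approximation estimates the parameters of a discretized model by running coupled recursions at consecutive levels of accuracy. Its efficiency depends on the error of the difference between the two recursions. For a scalar parameter, Jasra and Zhumekenov [11] bounded the asymptotic variance of this difference. We replace their rate by its square, in every dimension, and show that the new rate is optimal. Our bound includes a strong-error term that is absent from [11] and cannot be omitted. For bounded updates and contracting couplings, we then bound the mean square error uniformly in the iteration and the level. The bound is the step size times the optimal variance rate, plus the squared step size. The last term is unavoidable in general. We remove it for smooth couplings, and for coupled Metropolis–Hastings chains when a second Jacobian is stable, as it always is in likelihood maximization. For a class of Bayesian inverse problems, this proves a variance bound conjectured in [4].

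## 1 Introduction

Let $\pi_\theta$, $\theta\in\Theta\subseteq\mathbb R^d$, be probability measures on $(\mathsf X,\mathscr X)$. We wish to compute the zero $\theta^\star$ of
$$h(\theta)=\int_{\mathsf X}H(\theta,x)\,\pi_\theta(dx).$$
The leading example is maximum marginal likelihood estimation in a Bayesian inverse problem. There, $\pi_\theta$ involves a differential equation that must be discretized, say at mesh size $\Delta_l=2^{-l}$, and the discretized measure is accessible only through a Markov chain. Markovian stochastic approximation (MSA) then approximates the zero $\theta_l^\star$ of the discretized problem.

The multilevel and unbiased methods of [2, 4] estimate each increment $\theta^\star_l-\theta^\star_{l-1}$ with two coupled MSA recursions. To allocate work between levels, one needs to know how the error $e_{n,l}$ of this estimate after $n$ steps depends on both $n$ and $l$. A bound of product form was conjectured in [4, Section 4.3].

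The closest result is [11, Theorem 4.1]. It concerns the variance $\Sigma_l$ in the central limit theorem (CLT) of Fort [8] for $\gamma_n^{-1/2}e_{n,l}$, where $\gamma_n$ is the step size. For $d=1$, and up to a bounded prefactor, it reads
$$\Sigma_l\le C\left(\Delta_l^\beta+|\theta_l^\star-\theta_{l-1}^\star|^\zeta+\check\pi_l(\mathcal D^2)^{1/2}\right).\tag{1.1}$$
Here $\beta$ is a discretization order, $\zeta$ is a Hölder exponent, and $\check\pi_l(\mathcal D^2)$ is the stationary mean square distance between the coupled chains. Higher dimensions and finite-time bounds are left open there.

More is known when exact independent samples are available. Frikha [9] proves multilevel CLTs, and Dereich and Müller-Gronbach [6] analyze a scheme with a multilevel estimate inside each step. For the value-at-risk, [5, Theorem 4.6] gives a finite-time bound with a remainder $\gamma_n^{3/2}$ that does not decay with the level. For parameter-dependent Markov noise, finite-time bounds such as those of [12] treat a single recursion, so they do not capture cancellation between levels.

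We prove three results.

1. In every dimension, $\operatorname{tr}\Sigma_l$ is bounded by the square of the right side of (1.1), plus the mean square difference between the update functions of the two levels. Every term is necessary (Theorem 4.1 and Section 4.2).
2. If the coupling contracts in $L^q$, $q\in[1,2]$, then $\mathbb E|e_{n,l}|^2\le C(\gamma_n\Delta_l^{q\beta}+\gamma_n^2)$ for all $n$ and $l$. In this situation (1.1) gives only the asymptotic rate $\Delta_l^{q\beta/2}$. For two classes of couplings we obtain the product bound $C\gamma_n\Delta_l^{q\beta}$ (Theorem 4.2).
3. The product bound is false in general. For couplings that separate by rare jumps, we prove it when $\pi_\theta(\nabla_\theta H)$ is stable, and we show that stability of $\nabla h$ is not enough (Proposition 4.1).

The first result holds in the generality of [11]. The finite-time bounds require a compact $\Theta$, bounded updates and uniformly ergodic kernels. They account for reprojection, and they need neither convexity nor weak dependence of the kernels on $\theta$.

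Section 2 describes the algorithm, and Section 3 contains the notation and assumptions. Section 4 presents the results and their consequences. The supporting lemmata are proved in Appendix A.

## 2 Setting

### 2.1 Approximation

For each $l\in\mathbb N_0$ we are given a function $H_l:\Theta\times\mathsf X\to\mathbb R^d$ and Markov kernels $K_{\theta,l}$ with invariant probabilities $\pi_{\theta,l}$. Write $H_{\theta,l}=H_l(\theta,\cdot)$. The mean field $h_l(\theta)=\pi_{\theta,l}(H_{\theta,l})$ is differentiable and has a unique zero $\theta_l^\star$, and $\theta_l^\star\to\theta^\star$.

For $l\ge1$ and $\boldsymbol\theta=(\theta,\bar\theta)$, the Markov kernel $\check K_{\boldsymbol\theta,l}((x,\bar x),\cdot)$ on $\mathsf X^2$ has marginals $K_{\theta,l}(x,\cdot)$ and $K_{\bar\theta,l-1}(\bar x,\cdot)$.

### 2.2 Algorithm

We study the coupled scheme of [11]. Let $\mathscr K_0\subseteq\mathscr K_1\subseteq\cdots$ be compact sets with union $\Theta$, and let
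$$\gamma_n=\gamma_\star(n+n_\star)^{-a},\qquad \gamma_\star>0,\quad n_\star\ge0,\quad a\in(1/2,1].$$
Fix $l\geq 1$. Start from $\theta_0=\bar\theta_0\in\mathscr K_0$, $X_0=\bar X_0=x_0$ and $j_0=0$, and repeat the following for $n\ge1$.

1. Draw $(X_n,\bar X_n)$ from $\check K_{(\theta_{n-1},\bar\theta_{n-1}),l}((X_{n-1},\bar X_{n-1}),\cdot)$.
2. Form the candidates $\theta_{n-1}+\gamma_nH_l(\theta_{n-1},X_n)$ and $\bar\theta_{n-1}+\gamma_nH_{l-1}(\bar\theta_{n-1},\bar X_n)$.
3. If both lie in $\mathscr K_{j_{n-1}}$, call them $\theta_n,\bar\theta_n$ and set $j_n=j_{n-1}$. Otherwise *reset*: put $\theta_n=\bar\theta_n=\theta_0$ and $j_n=j_{n-1}+1$.

The error of interest is
$$e_{n,l}=(\theta_n-\bar\theta_n)-(\theta_l^\star-\theta_{l-1}^\star).$$
At level $0$ only one recursion is run, and $e_{n,0}=\theta_n-\theta^\star_0$.

## 3 Mathematical Set-Up

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $|f|_W=\sup_x|f(x)|/W(x)$. The constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, never depend on $n,l,\theta$ or $x$. "For large $n$" means beyond a threshold that does not depend on $l$.

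Set $\delta_l=\Delta_l^\beta$ and $A_l=\nabla h_l(\theta_l^\star)$. Let $\chi=0$ if $a<1$ and $\chi=1/(2\gamma_\star)$ if $a=1$, so that
$$\gamma_n/\gamma_{n+1}=1+(2\chi+o(1))\gamma_n.\tag{3.1}$$
Define
$$\widehat H_{\theta,l}=\sum_{n\ge0}\{K^n_{\theta,l}H_{\theta,l}-K^n_{\theta,l}H_{\theta,l}(x_0)\},\qquad \psi_l(\theta,\cdot)=K_{\theta,l}\widehat H_{\theta,l}.$$
Under (A1) below the series converges, and it solves the Poisson equation $\widehat H_l-\psi_l=H_l-h_l$.

Let $\mathcal D$ be a measurable metric on $\mathsf X$. A family $(F_l)$ of functions on $\Theta\times\mathsf X$, or on $\Theta$, is *regular* if it is uniformly bounded and
$$|F_l(\theta,x)-F_k(\bar\theta,\bar x)|\le C\{|\theta-\bar\theta|+\mathcal D(x,\bar x)+\delta_l\mathbb I_{k\ne l}\},\qquad k\in\{l,l-1\}.$$

### 3.2 Asymptotic Variance

As in [11], suppose that $\check K_{(\theta_l^\star,\theta_{l-1}^\star),l}$ has an invariant probability $\check\pi_l$. Let $(Z_0,\bar Z_0),(Z_1,\bar Z_1)$ be consecutive states of the corresponding stationary chain. Put
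$$\xi=\widehat H_l(\theta_l^\star,Z_1)-\psi_l(\theta_l^\star,Z_0),\qquad \bar\xi=\widehat H_{l-1}(\theta_{l-1}^\star,\bar Z_1)-\psi_{l-1}(\theta_{l-1}^\star,\bar Z_0).$$
The covariance $\mathbf V$ that [8, Theorem 2.1] assigns to the pair $(\theta_n,\bar\theta_n)$ solves
$$\mathbf A\mathbf V+\mathbf V\mathbf A^\top=-\mathbf U,\qquad \mathbf A=\operatorname{diag}(A_l,A_{l-1})+\chi I,$$
where $\mathbf U$ is the covariance matrix of the vector $(\xi,\bar\xi)$. Thus $\mathbf V=\int_0^\infty e^{t\mathbf A}\mathbf Ue^{t\mathbf A^\top}dt$, and the covariance of the difference is
$$\Sigma_l=\int_0^\infty\mathbb E[\phi(t)\phi(t)^\top]\,dt,\qquad \phi(t)=e^{\chi t}\left(e^{tA_l}\xi-e^{tA_{l-1}}\bar\xi\right).\tag{3.2}$$
We take (3.2) as the definition of $\Sigma_l$, so our theorems do not rely on the CLT. For $d=1$ and $\chi=0$, it is the expression in [11, Section 3.2].

### 3.3 Assumptions

**(A1)** There are $\beta>0$, $\zeta\in(0,1]$, $\rho\in(0,1)$, $\mu>\chi$ and functions $W_{\theta,l}\ge1$ such that the following hold for all $\theta,\theta',l,n$ and $f$.

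1. $\pi_{\theta,l}(W_{\theta,l}^2)\le C$, $\;W_{\theta,l-1}\le CW_{\theta,l}$, $\;|H_{\theta,l}|\le CW_{\theta,l}$ and $|K_{\theta,l}^nf-\pi_{\theta,l}(f)|_{W_{\theta,l}}\le C\rho^n|f|_{W_{\theta,l}}$.
2. $|(K_{\theta,l}-K_{\theta,l-1})f|_{W_{\theta,l}}\le C\delta_l|f|_{W_{\theta,l-1}}$ and $|K_{\theta,l}(H_{\theta,l}-H_{\theta,l-1})|_{W_{\theta,l}}\le C\delta_l$.
3. $|(K_{\theta,l}-K_{\theta',l})f|_{W_{\theta,l}}\le C|\theta-\theta'|^\zeta|f|_{W_{\theta,l}}$ and $|H_{\theta,l}-H_{\theta',l}|_{W_{\theta,l}}\le C|\theta-\theta'|^\zeta$.
4. $H_{\theta,l}$ and $\widehat H_{\theta,l}$ are $C$-Lipschitz with respect to $\mathcal D$.
5. $|A_l|\le C$, $\;|A_l-A_{l-1}|\le C(\delta_l+|\theta_l^\star-\theta_{l-1}^\star|^\zeta)$ and $|e^{tA_l}|\le Ce^{-\mu t}$ for $t\ge0$.

The remaining assumptions are needed only for the finite-time bounds.

**(A2)**

1. (A1) holds with $W_{\theta,l}\equiv1$, $\zeta=1$ and $\mathcal D\le1$. The set $\Theta$ is compact and convex, and $(H_l)$ and $(\nabla h_l)$ are regular.
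2. For some $q\in[1,2]$,
$$\check K_{\boldsymbol\theta,l}(\mathcal D^q)\le\rho\,\mathcal D^q+C(|\theta-\bar\theta|+\delta_l)^q.$$
3. There are functions $w_l:\Theta\to[0,\infty)$ with $w_l(\theta_l^\star)=0$, whose gradients are bounded and Lipschitz uniformly in $l$. For every $r>0$,
$$\inf_l\inf_{|\theta-\theta_l^\star|\ge r}\min\{w_l(\theta),-\langle\nabla w_l(\theta),h_l(\theta)\rangle\}>0.$$
Moreover, with the interior taken in $\mathbb R^d$,
$$M_0:=\sup_lw_l(\theta_0)<M_1:=\inf_l\inf_{\Theta\setminus\operatorname{int}\mathscr K_0}w_l.$$

**(A3)** (Smooth couplings.) We have $q=2$, and $(\nabla_\theta\psi_l)$ exists and is regular.

**(A4)** (Jump couplings.) We have $q=1$, and the following hold.

1. $(\nabla_\theta H_l)$ exists and is regular. There are sub-Markov kernels $\check R_{\boldsymbol\theta,l}\le\check K_{\boldsymbol\theta,l}$ with
$$\check R_{\boldsymbol\theta,l}(1)\ge1-C_0(|\theta-\bar\theta|+\delta_l),\qquad \check R_{\boldsymbol\theta,l}(\mathcal D)\le\rho\,\mathcal D.$$
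2. The matrices $B_l=\pi_{\theta_l^\star,l}(\nabla_\theta H_l(\theta_l^\star,\cdot))$ satisfy $|e^{tB_l}|\le Ce^{-ct}$ for $t\ge0$.

### 3.4 Discussion of Assumptions

The hypotheses of [11] give (A1) with $W_{\theta,l}=V_{\theta,l}^{1/2}$, where $V_{\theta,l}$ is their drift function. Our item 1 follows from their items 1, 2 and 5, and our item 2 from their items 5, 6 and 8. Our item 3 follows from their items 11 and 12, and our item 4 from their item 14 and Lemma A.1. The first two bounds in our item 5 follow from their Lemma A.4 and Corollary A.1. In their setting, the last bound says that $\sup_lh_l'(\theta_l^\star)<0$. Their proof uses this too, when it absorbs $1/h_l'(\theta_l^\star)$ into the constant.

Assumption (A2) 3 is a Lyapunov condition of the kind used in [1], made uniform in the level. Assumption (A2) 2 is natural with $q=2$ for contracting random maps driven by common noise. It is natural with $q=1$ when there is an accept–reject step.

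Assumption (A4) 1 says that the two chains approach each other, except on an event whose probability is proportional to the mismatch between their kernels. In Corollary 4.1 we verify (A2) and (A4) directly from a model.

The regularity in (A3) holds if $(\nabla_\theta H_l)$ is regular and the kernels have densities $k_l(\theta,x,x')$ with respect to a fixed probability, with $(k_l)$ and $(\nabla_\theta k_l)$ regular uniformly in $x'$. Indeed, differentiating the Poisson equation shows that $\nabla_\theta\widehat H$ solves the Poisson equation for $\nabla_\theta H+(\nabla_\theta K)\widehat H$. The argument of Lemma A.2 then applies, and $\nabla_\theta\psi=(\nabla_\theta K)\widehat H+K\nabla_\theta\widehat H$.

## 4 Main Results

### 4.1 Statement

Let $\tau_l^2=\pi_{\theta_l^\star,l}\big(|H_{\theta_l^\star,l}-H_{\theta_l^\star,l-1}|^2\big)$ denote the strong error of the update function.

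**Theorem 4.1.** *Assume (A1). For any $d\ge1$ there are $c,C>0$ such that, for all $l\ge1$,*
$$c\left\{\mathbb E|\xi-\bar\xi|^2+\mathbb E|(A_l-A_{l-1})\bar\xi|^2\right\}\le\operatorname{tr}\Sigma_l\le C\left\{\mathbb E|\xi-\bar\xi|^2+|A_l-A_{l-1}|^2\right\}\tag{4.1}$$
*and*
$$\operatorname{tr}\Sigma_l\le C\left\{\Delta_l^{2\beta}+|\theta_l^\star-\theta_{l-1}^\star|^{2\zeta}+\check\pi_l(\mathcal D^2)+\tau_l^2\right\}.\tag{4.2}$$

The two sides of (4.1) have the same order when the covariance of $\bar\xi$ is uniformly positive definite. If $\tau_l=O(\Delta_l^\beta)$, the right side of (4.2) has the order of the square of the right side of (1.1).

*Proof.* By (3.2), $\operatorname{tr}\Sigma_l=\mathbb E\int_0^\infty|\phi|^2dt$. The identity
$$e^{tA_l}-e^{tA_{l-1}}=\int_0^te^{(t-s)A_l}(A_l-A_{l-1})e^{sA_{l-1}}ds$$
and (A1) 5 give
$$|\phi(t)|\le Ce^{-(\mu-\chi)t}\left(|\xi-\bar\xi|+t|A_l-A_{l-1}||\bar\xi|\right).$$
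Square this, integrate, and use $\mathbb E|\bar\xi|^2\le C$ from Lemma A.1. This proves the upper bound in (4.1). Lemma A.1 and (A1) 5 then give (4.2).

For the lower bound, let $\mathcal P$ be the product of the characteristic polynomials of $A_l+\chi I$ and $A_{l-1}+\chi I$. It is monic of degree $2d$, and its coefficients lie in a compact set independent of $l$. By the Cayley–Hamilton theorem, each coordinate $f$ of $\phi$ solves $\mathcal P(d/dt)f=0$.

For solutions of such equations, $\int_0^1f^2$ is continuous in the coefficients and in the initial data $(f(0),\dots,f^{(2d-1)}(0))$. It is positive when the data form a unit vector. Compactness and homogeneity therefore give
$$\int_0^1|\phi|^2dt\ge c\left(|\phi(0)|^2+|\phi'(0)|^2\right).$$
The claim follows because $\phi(0)=\xi-\bar\xi$ and $\phi'(0)-(A_l+\chi I)\phi(0)=(A_l-A_{l-1})\bar\xi$. ∎

Under (A2), Lemma A.2 gives $|\theta_l^\star-\theta_{l-1}^\star|\le C\delta_l$. Integrating (A2) 2 against $\check\pi_l$ gives $\check\pi_l(\mathcal D^2)\le\check\pi_l(\mathcal D^q)\le C\delta_l^q$. Hence $\operatorname{tr}\Sigma_l\le C\Delta_l^{q\beta}$. The next theorem gives the finite-time form of this rate.

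**Theorem 4.2.** *Assume (A2). There is a $C<\infty$ such that $\mathbb E|e_{n,0}|^2\le C\gamma_n$ and, for all $n\ge1$ and $l\ge1$, the following hold.*

*(i) If $\mu>2\chi$, which is automatic when $a<1$, then $\mathbb E|e_{n,l}|^2\le C(\gamma_n\Delta_l^{q\beta}+\gamma_n^2)$.*

*(ii) If (A3) holds, then $\mathbb E|e_{n,l}|^2\le C\gamma_n\Delta_l^{2\beta}$.*

*(iii) If (A4) holds, then $\mathbb E|e_{n,l}|^2\le C\gamma_n\Delta_l^{\beta}$.*

The difficulty in (iii) is a feedback effect. A separation of the chains moves the parameters apart by about $\gamma_n$, for about $1/\gamma_n$ steps. This causes further separations, and their expected number need not be less than one. Lemma A.5 shows that such cascades nevertheless die out.

*Proof.* The level-$0$ bound is part of Lemma A.4. Fix $l\ge1$ and write $\delta=\delta_l$. For $n$ below any fixed threshold $n_1$, the claims follow from (A.4) and (A.5).

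Fix $b\in(0,2(\mu-\chi))$. Lemma A.4 provides random vectors $z_n$ and numbers $N_n\geq0$ with $N_{n_1}\le C\delta^q$ such that, for large $n$, we have $\mathbb E|e_{n,l}|^2\le C\gamma_n(N_n+\delta^q)$ and
$$N_n\le(1-b\gamma_n)N_{n-1}+C\gamma_n\delta^q+\mathbb E\left[C_1\gamma_n|z_{n-1}|^{q'}-\tfrac12|z_{n-1}|^2\right].\tag{4.3}$$
Here $q'=1$ in general, and $q'=2$ under (A3). We use the following fact, which holds by induction once $b\gamma_n\le1$:
$$x_n\le(1-b\gamma_n)x_{n-1}+\gamma_n\varepsilon\ \text{ for all }n>n_1\quad\Longrightarrow\quad x_n\le\max\{x_{n_1},\varepsilon/b\}.\tag{4.4}$$

(i) Choose $b>2\chi$. The last term in (4.3) is at most $C\gamma_n^2$. By (3.1), for $C'$ large the sequence $x_n=N_n-C'\gamma_{n+1}$ satisfies the hypothesis of (4.4) with $\varepsilon=C\delta^q$. Thus $N_n\le C(\delta^q+\gamma_n)$.

(ii) The last term in (4.3) is nonpositive for large $n$, so $N_n\le C\delta^2$.

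(iii) Lemma A.4 also gives $\mathbb E|e_{n,l}|^2\le C\gamma_n$, so we may assume that $\delta$ is below a fixed small constant. Lemma A.5 then provides $G_n\ge0$ such that
$$|z_n|\le C(G_n+\delta),\qquad G_n\le C(|z_n|+\delta+\gamma_{n+1}).\tag{4.5}$$
With $\Phi_n=\gamma_{n+1}(1-e^{-G_n/\gamma_{n+1}})$ and $\Gamma_n=G_ne^{-G_n/\gamma_{n+1}}$, it also gives $\mathbb E\Phi_{n_1}\le C\delta$ and
$$\mathbb E\Phi_n\le\mathbb E\Phi_{n-1}-c_1\gamma_n\mathbb E\Gamma_{n-1}+C\gamma_n\delta.\tag{4.6}$$

Drop the index $n-1$ and write $\gamma=\gamma_n$. We claim that
$$C_1\gamma|z|-\tfrac14|z|^2\le C_2\gamma(\Gamma+\delta),\qquad \gamma\Phi\le C_3(|z|^2+\gamma\Gamma+\gamma\delta).\tag{4.7}$$
We may suppose $C_1\ge1$. There are three cases.

- If $\delta\ge\gamma$, both left sides are at most $C_1^2\gamma^2\le C_1^2\gamma\delta$.
- If $|z|\ge4C_1\gamma$, the first left side is nonpositive and $\gamma\Phi\le\gamma^2\le|z|^2$.
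- Otherwise (4.5) gives $G\le C\gamma$. Then $\Phi\le G\le C\Gamma$ and $|z|\le C(\Gamma+\delta)$.

This proves (4.7). Set $T_n=N_n+c_1^{-1}(C_2+1)\mathbb E\Phi_n$. By (4.3), (4.6) and the two inequalities of (4.7) in turn,
$$\begin{aligned}T_n&\le T_{n-1}-b\gamma_nN_{n-1}-\mathbb E\left[\tfrac14|z_{n-1}|^2+\gamma_n\Gamma_{n-1}\right]+C\gamma_n\delta\\&\le(1-c\gamma_n)T_{n-1}+C\gamma_n\delta.\end{aligned}$$
Now (4.4) yields $N_n\le T_n\le C\delta$. ∎

### 4.2 Sharpness

Let $\mathsf X=\{-1,1\}$ with the discrete metric. Let every kernel draw afresh from the uniform law, with the two coupled draws differing with probability $p_l\in(0,1)$. Take $H_l(\theta,x)=h_l(\theta)+(1+c_l)x$ with $c_l\in[0,1]$, and let $a<1$. Then $\xi=(1+c_l)Z_1$ and $\bar\xi=(1+c_{l-1})\bar Z_1$, so (4.1) gives
$$\Sigma_l\asymp p_l+(c_l-c_{l-1})^2+|A_l-A_{l-1}|^2.$$
Consider two choices of mean field.

- If $h_l(\theta)=-(1+\delta_l)\tanh\theta$, then $\theta_l^\star=0$ and $|A_l-A_{l-1}|\asymp\Delta_l^\beta$.
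- If $h_l=h-h(\delta_l)$ on $[-2,2]$, with $h(\theta)=-\theta(1+|\theta|^\zeta)$, then $\theta_l^\star=\delta_l$ and $|A_l-A_{l-1}|\asymp|\theta_l^\star-\theta_{l-1}^\star|^\zeta$.

In both cases (A1) holds, $\check\pi_l(\mathcal D^2)=p_l$ and $\tau_l^2=(c_l-c_{l-1})^2+O(\delta_l^2)$. The two sides of (4.2) therefore have the same order for all sequences $(p_l)$ and $(c_l)$, and none of its exponents can be increased.

The first choice has two further consequences. If $p_l\to0$ and $c_l$ alternates between $0$ and $1$, the right side of (1.1) tends to zero but $\Sigma_l$ does not. So (1.1) also needs a term that controls $\tau_l$. The reason is that [11, (A1) 8] bounds $H_l-H_{l-1}$ only after a kernel has been applied, which does not cover the $n=0$ summand in the proof of [11, Lemma A.2].

If instead $\Theta=\mathscr K_0=[-2,2]$, $\theta_0=0$, $c_l=0$ and $p_l=\delta_l^q/2$, then (A2) holds, together with (A3) if $q=2$ and (A4) if $q=1$. Here $\Sigma_l\asymp\Delta_l^{q\beta}$. The noise is bounded and i.i.d., and the iterates converge almost surely by Lemma A.3, so the CLT of [8] applies. Fatou's lemma then shows that the term $\gamma_n\Delta_l^{q\beta}$ in Theorem 4.2 is optimal.

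We next show that the term $\gamma_n^2$ in (i) and the condition on $B_l$ in (iii) cannot be dropped.

**Proposition 4.1.** *Let $a\in(1/2,1]$, let $\gamma_\star>1$, and let $n_\star$ be large enough. There is a model satisfying (A2) with $q=1$ and $\mu>2\chi$, as well as (A4) 1, and there are times $n_l$, such that for all large $l$*
$$\mathbb E|e_{n_l,l}|^2\ge c\gamma_{n_l}^2,\qquad \gamma_{n_l}\asymp\begin{cases}l^{-a/(1-a)},&a<1,\\ \Delta_l^{\beta/(1+\gamma_\star)},&a=1.\end{cases}$$
*In particular, $\Sigma_l=O(\Delta_l^\beta)$ but $\sup_n\gamma_n^{-1}\mathbb E|e_{n,l}|^2$ is not $O(\Delta_l^\beta)$. When $a<1$, it is not $O(\Delta_l^\epsilon)$ for any $\epsilon>0$.*

*Proof.* Let $\mathsf X=\{-1,1\}$, $\Theta=\mathscr K_0=[-\frac14,\frac14]$ and $\theta_0=0$. Set
$$K_{\theta,l}(x,\{1\})=\tfrac12+\theta,\qquad H_l(\theta,x)=\theta-x+\delta_l/16.$$
Couple the draws so that they differ with probability $|\theta-\bar\theta|$. Then $h_l(\theta)=\delta_l/16-\theta$, and the stated assumptions hold with $\mu=1$ and $w_l=(\theta-\theta_l^\star)^2$. Note that $A_l=-1$ but $B_l=1$.

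Put $\eta=\theta_{l-1}^\star-\theta_l^\star\asymp\delta_l$. As long as no reset has occurred and all draws have agreed, $\bar\theta_n-\theta_n$ equals
$$m_n=\eta\Big(\prod_{k\le n}(1+\gamma_k)-1\Big).$$
Let $n_l$ be the first $n$ with $m_n\ge\gamma_n/16$, so that $n_l\to\infty$. Since $m_n-m_{n-1}=\gamma_n(m_{n-1}+\eta)$, we have $m_{n_l}\le\gamma_{n_l}/4$ for large $l$. It follows that $\gamma_{n_l}\asymp\delta_l\exp(\sum_{k\le n_l}\gamma_k)$. This gives the stated orders of $\gamma_{n_l}$, and also $\eta=o(\gamma_{n_l})$.

The probability that the draws disagree by time $n_l$, with no earlier reset, is at most
$$\sum_{k\le n_l}m_{k-1}\le\sum_{k\le n_l}\frac{m_k-m_{k-1}}{\gamma_k}\le\frac{m_{n_l}}{\gamma_{n_l}}\le\frac14.$$

The process $(\theta_n-\theta_l^\star)^2+\sum_{k>n}\gamma_k^2$, stopped at the first reset and evaluated there at the candidate, is a nonnegative supermartingale. The same holds for $\bar\theta_n$. A reset requires a candidate at distance at least $3/16$ from its target. By the maximal inequality, the probability of ever resetting is at most
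$$2(16/3)^2\Big\{(\theta_{l-1}^\star)^2+\sum_k\gamma_k^2\Big\},$$
which is below $1/4$ when $n_\star$ and $l$ are large.

With probability at least $1/2$, therefore, $|e_{n_l,l}|=m_{n_l}-\eta\ge\gamma_{n_l}/32$. ∎

### 4.3 Implications of the Results

Consider a Bayesian model with prior $\mathsf m$ on a Polish space $\mathsf X$ and discretized log-likelihoods $\ell_l(\theta,x)$, with $\Theta$ compact and convex. Let
$$\pi_{\theta,l}(dx)=e^{\ell_l(\theta,x)-F_l(\theta)}\mathsf m(dx),\qquad H_l=\nabla_\theta\ell_l.$$
Thus $F_l$ is the log marginal likelihood and $h_l=\nabla F_l$.

Let $K_{\theta,l}$ be the Metropolis–Hastings kernel with an $\mathsf m$-reversible proposal satisfying $Q(x,\cdot)\ge\epsilon_0\mathsf m$ for some $\epsilon_0>0$. Couple the proposals so that they coincide with probability at least $\epsilon_0$, and always when the current states coincide. Use one uniform variable for both acceptance decisions.

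**Corollary 4.1.** *Suppose that:*

*(a) the $\theta$-derivatives of $\ell_l$ of orders $0$ to $3$ are uniformly bounded, and those of $\ell_l-\ell_{l-1}$ of orders $0$ to $2$ are $O(\Delta_l^\beta)$;*

*(b) each $F_l$, and the limit $F_\infty$, has a single stationary point, which is its unique maximizer on $\Theta$ and at which the Hessian is at most $-\mu I$, for a fixed $\mu>\chi$;*

*(c) $M_0<M_1$ holds for $w_l=\max F_l-F_l$.*

*Then $\mathbb E|e_{n,l}|^2\le C\gamma_n\Delta_l^\beta$ for all $n\ge1$ and $l\ge0$.*

*Proof.* Take $\mathcal D(x,\bar x)=\mathbb I_{x\ne\bar x}$. The acceptance probabilities are at least $c_0=\exp(-2\sup|\ell_l|)$, with the supremum over $l,\theta,x$. Hence $K_{\theta,l}(x,\cdot)\ge c_0\epsilon_0\mathsf m$, and the kernels are uniformly ergodic. The acceptance probabilities are also Lipschitz in $\theta$ and change by $O(\delta_l)$ between levels. With (a), this gives (A1) 1–4.

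From distinct states, the chains meet with probability at least $c_0\epsilon_0$. From equal states, they separate with probability at most $C(|\theta-\bar\theta|+\delta_l)$. This gives (A2) 2 with $q=1$. It also gives (A4) 1, with $\check R=\check K$ from distinct states and $\check R$ the restriction of $\check K$ to the diagonal from equal states.

We have $\langle\nabla w_l,h_l\rangle=-|\nabla F_l|^2$, and $F_l\to F_\infty$ in $C^2(\Theta)$. So (A2) 3 follows from (b), (c) and compactness.

Finally, differentiating under the integral gives Louis' identity [13]:
$$\nabla h_l(\theta)=\pi_{\theta,l}(\nabla_\theta H_{\theta,l})+\operatorname{Cov}_{\pi_{\theta,l}}(H_{\theta,l}).$$
With (a), it shows that $(\nabla h_l)$ is regular, and with (b) that (A1) 5 holds. It also shows that $B_l\preceq A_l\preceq-\mu I$ as symmetric matrices. This gives (A4) 2, so Theorem 4.2 (iii) applies. ∎

The doubly randomized estimator of [4, Algorithm 2] draws a level $l$ from $\mathbb P_L$ and an index $p$ from $\mathbb P_P$. For $p\ge1$ it returns $e_{2^p,l}-e_{2^{p-1},l}$ divided by $\mathbb P_L(l)\mathbb P_P(p)$. With $a=1$ and the reprojection of Section 2.2, Corollary 4.1 bounds its second moment by
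$$C\sum_{l\ge0}\sum_{p\ge0}\frac{\Delta_l^\beta\,2^{-p}}{\mathbb P_L(l)\mathbb P_P(p)},$$
where the terms with $p=0$ are covered by (A.4). This is the bound conjectured in [4, Section 4.3], for the present class of models and couplings.

We turn to the multilevel estimator. Let $\widehat\theta$ be the sum, over $l=0,\dots,L$, of the level-$l$ estimates after $n_l$ steps. Suppose that one step at level $l$ costs $O(\Delta_l^{-\kappa})$ with $\kappa>0$, and that $|\theta_l^\star-\theta^\star|\le C\Delta_l^\alpha$ with $\alpha\ge\beta$. By Lemma A.2, the choice $\alpha=\beta$ is always valid.

**Corollary 4.2.** *Assume (A2) with $a=1$, and either (A3) or (A4). For each $\epsilon\in(0,1/2)$ one can choose $L,n_0,\dots,n_L$ so that $\mathbb E|\widehat\theta-\theta^\star|^2\le C\epsilon^2$, at a cost of order at most*
$$\begin{cases}\epsilon^{-2},&\kappa<q\beta,\\ \epsilon^{-2}|\log\epsilon|^3,&\kappa=q\beta,\\ \epsilon^{-2-(\kappa-q\beta)/\alpha},&\kappa>q\beta.\end{cases}$$

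*Proof.* We adapt the allocation argument of [10]. Let $L$ be minimal with $\Delta_L^\alpha\le\epsilon$, and set
$$\mathcal S=\sum_{l\le L}\Delta_l^{(q\beta-\kappa)/3},\qquad n_l=\left\lceil\epsilon^{-2}\mathcal S^2\Delta_l^{(q\beta+2\kappa)/3}\right\rceil.$$
By Minkowski's inequality and Theorem 4.2, the root mean square error is at most $C\epsilon+C\sum_l(\Delta_l^{q\beta}/n_l)^{1/2}\le C\epsilon$. The cost is $O(\epsilon^{-2}\mathcal S^3+\epsilon^{-\kappa/\alpha})$. The first term has the stated order, and it dominates because $q\beta\le2\alpha$. ∎

Under (A2), the heuristic calculation of [11, Section 4.2], based on (1.1), reaches cost $\epsilon^{-2}$ for $\kappa<q\beta/2$. Corollary 4.2 proves this cost on twice that range.

## A Technical Results

**Lemma A.1.** *Assume (A1), and set $\varepsilon=\delta_l+|\theta_l^\star-\theta_{l-1}^\star|^\zeta$. Then $\mathbb E|\xi|^2+\mathbb E|\bar\xi|^2\le C$ and*
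$$\mathbb E|\xi-\bar\xi|^2\le C\{\varepsilon^2+\check\pi_l(\mathcal D^2)+\tau_l^2\}.$$

*Proof.* Write $\theta=\theta_l^\star$. Let $P,f,g$ denote $K,H,\widehat H$ at $(\theta_l^\star,l)$, and let $\bar P,\bar f,\bar g$ denote the same objects at $(\theta_{l-1}^\star,l-1)$. Then $g-Pg=f$ and $\bar g-\bar P\bar g=\bar f$. Also write $\pi=\pi_{\theta,l}$, $W=W_{\theta,l}$, $W'=W_{\theta,l-1}$ and $P'=K_{\theta,l-1}$.

By (A1) 1, the marginals of $\check\pi_l$ are the invariant laws of $P$ and $\bar P$. Moreover, $g$ and $Pg$ are within $CW$ of a common constant. This gives $\mathbb E|\xi|^2\le C$, and likewise for $\bar\xi$. For the second claim we may therefore assume that $\varepsilon$ is below a fixed small constant.

We first bound $\bar g$ in terms of $W'$. Let $[\varphi]=\inf_{v\in\mathbb R^d}|\varphi-v|_{W'}$. By (A1) 1 and 3,
$$[(P')^n\varphi]\le C\rho^n[\varphi],\qquad [(\bar P-P')\varphi]\le C\varepsilon[\varphi],\qquad [\bar f]\le C.$$
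Fix $m$ with $C\rho^m\le1/2$. For small $\varepsilon$ we get $[\bar P^m\varphi]\le\frac34[\varphi]$, and hence $[\bar g]\le\sum_n[\bar P^n\bar f]\le C$. Writing $P-\bar P=(P-P')+(P'-\bar P)$, we obtain $|(P-\bar P)\bar g|\le C\varepsilon W$.

Let $k=H_{\theta,l}-H_{\theta,l-1}$. Then
$$(I-P)(g-\bar g)=f-\bar f+(P-\bar P)\bar g=k+O(\varepsilon W).\tag{A.1}$$
Apply $\sum_{n\ge0}(P^n-\pi)$ to both sides. Since $|Pk|\le C\varepsilon W$ by (A1) 2, there is a constant vector $v$ such that
$$g-\bar g=v+k+O(\varepsilon W).$$
Subtracting $f-\bar f=k+O(\varepsilon W)$ gives $Pg-\bar P\bar g=v+O(\varepsilon W)$.

Both $\bar g$ and $\bar P\bar g=\bar g-\bar f$ are Lipschitz by (A1) 4. The constant $v$ cancels in $\xi-\bar\xi$, which leaves
$$|\xi-\bar\xi-k(Z_1)|\le C\sum_{i=0}^1\{\varepsilon W(Z_i)+\mathcal D(Z_i,\bar Z_i)\}.$$
Taking second moments completes the proof. ∎

**Lemma A.2.** *Assume (A2). Then $(h_l)$, $(\widehat H_l)$ and $(\psi_l)$ are regular, and $|\theta_l^\star-\theta_{l-1}^\star|\le C\delta_l$.*

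*Proof.* Boundedness and the Lipschitz property in $x$ follow from (A1) 1 and 4. Let $P,f,g$ now refer to $(\theta,l)$, and $\bar P,\bar f,\bar g$ to $(\bar\theta,k)$ with $k\in\{l,l-1\}$. Put $s=|\theta-\bar\theta|+\delta_l\mathbb I_{k\ne l}$. As in (A.1),
$$(I-P)(g-\bar g)+h_l(\theta)-h_k(\bar\theta)=f-\bar f+(P-\bar P)\bar g=:\varphi,$$
and $\sup|\varphi|\le Cs$. Integrating against $\pi_{\theta,l}$ gives $|h_l(\theta)-h_k(\bar\theta)|\le Cs$. Since $g(x_0)=\bar g(x_0)=0$, we also have $g-\bar g=\sum_n\{P^n\varphi-P^n\varphi(x_0)\}=O(s)$. Regularity of $\psi_l=\widehat H_l-H_l+h_l$ follows.

By (A1) 5, $|A_l^{-1}|\le C$. As $\nabla h_l$ is Lipschitz, $|h_l(\theta)|\ge c|\theta-\theta_l^\star|$ on a ball of fixed radius around $\theta_l^\star$. By (A2) 3 and the boundedness of $\Theta$, this extends to all of $\Theta$ with a smaller $c$. It remains to note that $|h_l(\theta_{l-1}^\star)|\le C\delta_l$. ∎

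From now on we assume (A2), fix $l\ge1$, and write $\delta=\delta_l$ and $e_n=e_{n,l}$. We denote by $\mathbb E_n$ the conditional expectation given the first $n$ steps. Set
$$u_n=\theta_n-\theta_l^\star,\qquad \bar u_n=\bar\theta_n-\theta_{l-1}^\star,\qquad y_n=\theta_n-\bar\theta_n,$$
$$D_n=\mathcal D(X_n,\bar X_n),\qquad s_n=|y_n|+\delta,\qquad S_n=s_n+D_n.$$
All of these are uniformly bounded.

We treat the Markov noise with the classical Poisson-equation perturbation [3]. Define
$$v_n=u_n+\gamma_{n+1}\psi_l(\theta_n,X_n),\qquad \xi_n=\widehat H_l(\theta_{n-1},X_n)-\psi_l(\theta_{n-1},X_{n-1}),$$
$$R_n=\gamma_{n+1}\psi_l(\theta_n,X_n)-\gamma_n\psi_l(\theta_{n-1},X_n).$$
Bars denote the same quantities for the coarse recursion, and $z_n=v_n-\bar v_n$. The $\xi_n$ are bounded martingale differences. If there is no reset at time $n$, then
$$v_n=v_{n-1}+\gamma_nh_l(\theta_{n-1})+\gamma_n\xi_n+R_n,\qquad |R_n|\le C\gamma_n^2.\tag{A.2}$$

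A reset makes $s_n=\delta$. So, with or without a reset,
$$s_n\le(1+C\gamma_n)s_{n-1}+C\gamma_nD_n,\qquad \mathbb E_{n-1}D_n^q\le\rho D_{n-1}^q+Cs_{n-1}^q.\tag{A.3}$$
Since $S_0=\delta$, it follows that
$$\mathbb E_{n-1}S_n^q\le CS_{n-1}^q,\qquad \mathbb ES_n^q\le C^n\delta^q.\tag{A.4}$$
Finally, Lemma A.2 gives
$$|e_n-y_n|\le C\delta,\qquad |z_n-e_n|\le C\gamma_{n+1}S_n,\qquad |e_n|+|z_n|\le CS_n.\tag{A.5}$$

The next lemma shows that excursions away from the roots are negligible even relative to $\delta$.

**Lemma A.3.** *For $r>0$, let $\mathsf E_n=\{\max(|u_n|,|\bar u_n|)>r\}$. There is a constant $C_r$ such that, for all $n\geq 1$,*
$$\mathbb E[S_n^q\mathbb I_{\mathsf E_n}]\le C_r\delta^q\gamma_n^2,\qquad \mathbb P(\mathsf E_n)\le C_r\gamma_n^2.$$
*If $r$ is small and $n$ is large, there is no reset at time $n$ on $\mathsf E_{n-1}^c$.*

*Proof.* A reset at time $n$ requires $\theta_{n-1}$ or $\bar\theta_{n-1}$ to lie within $C\gamma_n$ of $\Theta\setminus\operatorname{int}\mathscr K_0$. In that case
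$$\max\{w_l(\theta_{n-1}),w_{l-1}(\bar\theta_{n-1})\}\ge M_1-C\gamma_n.\tag{A.6}$$
On $\mathsf E^c_{n-1}$ the left side is at most $Cr$, which proves the last claim. The probability bound follows from the first bound because $S_n\ge\delta$.

To prove the first bound we construct an exponential weight. Put
$$U_n=w_l(\theta_n)+\gamma_{n+1}\langle\nabla w_l(\theta_n),\psi_l(\theta_n,X_n)\rangle,$$
$$U_n'=U_{n-1}+\gamma_n\langle\nabla w_l(\theta_{n-1}),h_l(\theta_{n-1})+\xi_n\rangle+C\gamma_n^2.$$
By Taylor's formula and the Poisson equation, $C$ can be chosen so that $U_n\le U_n'$ and $\bar U_n\le\bar U_n'$ when there is no reset.

Choose $\eta>0$ such that $w_k(\theta)\ge4\eta$ whenever $|\theta-\theta_k^\star|>r$, for all $k$. Since the $w_k$ are uniformly Lipschitz, (A2) 3 gives $\langle\nabla w_k,h_k\rangle\le-c$ on $\{w_k\ge\eta\}$.

Let $t_n=\sum_{k\le n}\gamma_k$ and $\lambda_n=\Lambda t_n$, where $\Lambda$ is a large constant. Then $t_n\ge c\log n$, and $\lambda_n\gamma_n\to0$ because $a>1/2$. In what follows the thresholds for $n$ may depend on $\Lambda$, but $c$ and $C$ do not. Define
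$$Y_n=1+e^{\lambda_n(U_n-3\eta)}+e^{\lambda_n(\bar U_n-3\eta)}.$$
For large $n$,
$$Y_n\le1+e^{\lambda_n(U_n'-3\eta)}+e^{\lambda_n(\bar U_n'-3\eta)}.\tag{A.7}$$
This is clear without a reset. At a reset it holds because $\max(U_n,\bar U_n)\le M_0+C\gamma_n$, while (A.6) gives $\max(U_n',\bar U_n')\ge M_1-C\gamma_n$.

Each exponent in (A.7) exceeds the corresponding exponent in $Y_{n-1}$ by at most $C(\Lambda+\lambda_n)\gamma_n$. Hence $Y_n\le(1+o(1))Y_{n-1}$, with a deterministic $o(1)$.

If $w_l(\theta_{n-1})<\eta$, then $e^{\lambda_n(U_n'-3\eta)}\le e^{-\eta\lambda_n}\le\gamma_n$ for large $\Lambda$ and $n$. Otherwise Hoeffding's lemma gives
$$\mathbb E_{n-1}e^{\lambda_n(U_n'-3\eta)}\le e^{\lambda_{n-1}(U_{n-1}-3\eta)}\exp\left\{C\Lambda\gamma_n-c\lambda_n\gamma_n+C(\lambda_n+\lambda_n^2)\gamma_n^2\right\},$$
and the last factor is at most $1$ for large $n$. The same holds with bars. Therefore $\mathbb E_{n-1}Y_n\le(1+2\gamma_n)Y_{n-1}$.

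Set $\mathsf a_n=\mathbb E[Y_ns_n^q]$ and $\mathsf b_n=\mathbb E[Y_nD_n^q]$. By convexity, (A.3) implies $s_n^q\le(1+C\gamma_n)s_{n-1}^q+C\gamma_nD_n^q$. With the two bounds on $Y_n$ we obtain, for $n$ beyond some $n_1$,
$$\mathsf b_n\le\tfrac{1+\rho}2\,\mathsf b_{n-1}+C\mathsf a_{n-1},\qquad \mathsf a_n\le(1+C\gamma_n)\mathsf a_{n-1}+C\gamma_n\mathsf b_n.$$
Thus $\max\{\mathsf a_n,(1-\rho)\mathsf b_n/(2C)\}$ grows by a factor of at most $1+C'\gamma_n$ at step $n$, where $C'$ does not depend on $\Lambda$. By (A.4), its value at $n_1$ is at most $C_\Lambda\delta^q$.

On $\mathsf E_n$ we have $Y_n\ge e^{\eta\lambda_n/2}$ for large $n$. Hence
$$\mathbb E[S_n^q\mathbb I_{\mathsf E_n}]\le C_\Lambda\delta^qe^{(C'-\eta\Lambda/2)t_n}.$$
Taking $\Lambda$ large proves the claim for $n>n_1$, and (A.4) covers $n\le n_1$. ∎

**Lemma A.4.** *We have $\mathbb E|u_n|^2+\mathbb E|\bar u_n|^2\le C\gamma_n$ and $\mathbb E|e_{n,0}|^2\le C\gamma_n$. For each $b\in(0,2(\mu-\chi))$ there are numbers $N_n\ge0$ such that, for large $n$, (4.3) holds and $\mathbb E|e_n|^2\le C\gamma_n(N_n+\delta^q)$. For each fixed $n$, $N_n=O(\delta^q)$.*

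*Proof.* Choose $\nu\in(\chi+b/2,\mu)$ and define
$$\langle v,v'\rangle_l=\int_0^\infty e^{2\nu t}\langle e^{tA_l}v,e^{tA_l}v'\rangle\,dt.$$
By (A1) 5, the associated norm $|\cdot|_l$ is equivalent to $|\cdot|$ uniformly in $l$. Differentiating the integrand in $t$ gives
$$2\langle v,A_lv\rangle_l=-2\nu|v|_l^2-|v|^2.\tag{A.8}$$
Throughout, $r$ is small and $n$ is large, so there is no reset at time $n$ on $\mathsf E_{n-1}^c$.

*One recursion.* On $\mathsf E_{n-1}^c$ we have $h_l(\theta_{n-1})=A_lv_{n-1}+O(r|v_{n-1}|+\gamma_n)$. We use (A.2) and (A.8) on this event, and Lemma A.3 on its complement. This gives
$$\mathbb E|v_n|_l^2\le(1-2\nu\gamma_n)\mathbb E|v_{n-1}|_l^2+C\gamma_n^2.$$
Divide by $\gamma_{n+1}$ and apply (3.1) and (4.4). We obtain $\mathbb E|v_n|^2\le C\gamma_n$, and so $\mathbb E|u_n|^2\le C\gamma_n$. The same argument applies to $\bar u_n$. It also applies at level $0$, if that recursion is regarded as a pair of identical copies.

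*The difference.* Omit the index $n-1$ and work first on $\mathsf E_{n-1}^c$. Write $h_l(\theta)=\mathcal Au$ with $\mathcal A=\int_0^1\nabla h_l(\theta_l^\star+tu)\,dt$, and similarly $h_{l-1}(\bar\theta)=\bar{\mathcal A}\bar u$. Then $|\mathcal A-A_l|\le Cr$ and $|\mathcal A-\bar{\mathcal A}|\le C(\delta+|e|)$. By (A.5),
$$h_l(\theta)-h_{l-1}(\bar\theta)=\mathcal Ae+(\mathcal A-\bar{\mathcal A})\bar u=A_lz+O(r|z|+\delta|\bar u|+\gamma_nS).$$

By (A.5) and the regularity of $(H_l)$, we have $|z_n-z|\le C\gamma_n(S+D_n)$. Hence $\mathbb E_{n-1}|z_n-z|^2\le C\gamma_n^2S^q$.

We always have $|R_n-\bar R_n|\le C\gamma_n^2$. Under (A3), we can write
$$R_n=(\gamma_{n+1}-\gamma_n)\psi_l(\theta_n,X_n)+\gamma_n^2\int_0^1\nabla_\theta\psi_l(\theta+t(\theta_n-\theta),X_n)\,dt\;H_l(\theta,X_n).$$
Every function here is regular, so in that case $\mathbb E_{n-1}|R_n-\bar R_n|\le C\gamma_n^2S$.

Let $\iota=0$ under (A3) and $\iota=1$ otherwise. Expand $|z_n|_l^2$ using (A.2), and apply (A.8) and Young's inequality. For small $r$,
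$$\mathbb E_{n-1}|z_n|_l^2\le(1-2\nu\gamma_n)|z|_l^2-\tfrac12\gamma_n|z|^2+C\gamma_n\delta^2|\bar u|^2+C\gamma_n^2(S^q+\iota|z|).$$

On $\mathsf E_{n-1}$, the right side of this inequality is nonnegative, and the left side is at most $CS^q$ by (A.4) and (A.5). By Lemma A.3, this event contributes at most $C\gamma_n^2\delta^q$ in expectation. Using also $\mathbb E|\bar u|^2\le C\gamma_n$, $\delta^2\le S^q$ and (3.1), we get
$$\frac{\mathbb E|z_n|_l^2}{\gamma_{n+1}}\le(1-b\gamma_n)\frac{\mathbb E|z|_l^2}{\gamma_n}-\tfrac12\mathbb E|z|^2+C_4\gamma_n\mathbb E[D^q+s^q+\iota|z|].\tag{A.9}$$

*Absorbing the distance between the chains.* Fix $\omega>C_4/(1-\rho)$ and set
$$N_n=\gamma_{n+1}^{-1}\mathbb E|z_n|_l^2+\omega\gamma_{n+1}\mathbb ED_n^q.$$
For large $n$, (A.5) implies
$$s\le C(|z|+\delta+\gamma_nD).\tag{A.10}$$
Combine (A.9) with the second bound in (A.3), and then substitute (A.10). The resulting coefficient of $\gamma_n\mathbb ED^q$ is at most $C_4+\omega\rho+o(1)$, which is at most $\omega(1-b\gamma_n)$ for large $n$. Since $|z|^q+\iota|z|\le C|z|^{q'}$, we obtain (4.3).

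Finally, (A.5) and (A.10) give $\mathbb E|e_n|^2\le C\gamma_n(N_n+\delta^q)$. For fixed $n$, (A.4) and (A.5) give $N_n=O(\delta^q)$. ∎

The last lemma applies a concave function to a coupling distance, a device familiar from the work of Eberle [7]. The exponential form is suggested by extinction probabilities of branching processes.

**Lemma A.5.** *Assume also (A4). If $\delta$ is below a fixed constant, there are adapted variables $0\le G_n\le CS_n$ such that (4.5) and (4.6) hold for large $n$. For each fixed $n$, $\mathbb E\Phi_n=O(\delta)$.*

*Proof.* Let $P=K_{\theta_l^\star,l}$, $J=\nabla_\theta H_l(\theta_l^\star,\cdot)$ and $\Psi=\sum_{k\ge1}(P^kJ-B_l)$. Then $\Psi$ is bounded and $P(J+\Psi)-\Psi=B_l$.

The norm defined by $|v|_*^2=\int_0^\infty|e^{tB_l}v|^2dt$ is uniformly equivalent to $|\cdot|$, and $2\langle v,B_lv\rangle_*=-|v|^2$. Define
$$\tilde y_n=(I+\gamma_{n+1}\Psi(X_n))y_n,\qquad G_n=M\left(|\tilde y_n|_*+\omega'\gamma_{n+1}D_n\right),$$
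where the constants $M$ and $\omega'$ are chosen below. For large $n$ we have $|\tilde y_n|\asymp|y_n|$, so (4.5) follows from (A.5). Also $\Phi_n\le G_n\le CS_n$, so (A.4) gives the last claim.

Let $r$ be small, suppose that $\delta,\gamma_n\le r$, and omit the index $n-1$. We work first on $\mathsf E_{n-1}^c$, where $s\le Cr$ and there is no reset. Regularity of $(H_l)$ and $(\nabla_\theta H_l)$ gives
$$y_n=y+\gamma_nJ(X_n)y+\gamma_nO(r|y|+\delta+D_n).$$
With the bounded matrix $\Xi_n=J(X_n)+\Psi(X_n)-\Psi(X_{n-1})$, this becomes
$$\tilde y_n=\tilde y+\gamma_n\Xi_ny+\gamma_nO(r|y|+\delta+D_n).\tag{A.11}$$
By (A1) 3, $\mathbb E_{n-1}\Xi_n=B_l+O(r)$.

Let $p\ge1-C_0s$ be the mass of $\check R$ at the current state. Let $\tilde{\mathbb E}$ denote expectation when $(X_n,\bar X_n)$ is drawn from $\check R/p$. This law is within $Cr$ of the true transition law in total variation. Hence, for small $r$,
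$$\tilde{\mathbb E}\,\Xi_n=B_l+O(r),\qquad \tilde{\mathbb E}D_n\le\tfrac{1+\rho}2D,\qquad p\ge e^{-2C_0s}.$$

For $v\neq0$ we have
$$|v+v'|_*\le|v|_*+\frac{\langle v,v'\rangle_*}{|v|_*}+\frac{|v'|_*^2}{2|v|_*}.$$
Apply this to (A.11) with $v=\tilde y$ and $v'=\gamma_n\Xi_ny$. If $\tilde y=0$, then $v'=0$ and the inequality is not needed. For small $r$ we obtain
$$\tilde{\mathbb E}|\tilde y_n|_*\le|\tilde y|_*-c_2\gamma_n|y|+C_5\gamma_n(\delta+\tilde{\mathbb E}D_n).$$
Choose $\omega'$ so that $(C_5+\omega')(1+\rho)/2\le\omega'-1$. Then choose $M$ so that $M\min(c_2,1)\ge2C_0+1$. With these choices,
$$\tilde{\mathbb E}G_n\le G-(2C_0+1)\gamma_n(|y|+D)+C\gamma_n\delta.$$

Since $\check K\ge\check R$, Jensen's inequality gives
$$\begin{aligned}\mathbb E_{n-1}e^{-G_n/\gamma_n}&\ge p\exp\{-\tilde{\mathbb E}G_n/\gamma_n\}\\&\ge e^{-G/\gamma_n}\exp\{|y|+D-C\delta\}\\&\ge e^{-G/\gamma_n}(1+|y|+D-C\delta).\end{aligned}$$
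Because the map $\gamma\mapsto\gamma(1-e^{-G_n/\gamma})$ is nondecreasing, $\Phi_n\le\gamma_n(1-e^{-G_n/\gamma_n})$. Also $|y|+D\ge c_1G$ for some $c_1>0$. Therefore, on $\mathsf E_{n-1}^c$,
$$\mathbb E_{n-1}\Phi_n\le\Phi-c_1\gamma_n\Gamma+C\gamma_n\delta.$$

On $\mathsf E_{n-1}$, the right side is nonnegative for large $n$ because $\Gamma\le\Phi$, and the left side is at most $CS$ by (A.4). By Lemma A.3, this event contributes at most $C\gamma_n^2\delta$ in expectation. This proves (4.6). ∎
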